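# How fast can a flexible chain of autonomous agents converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar chain of $n$ single-integrator agents that sense only their neighbors and have no compass, memory or communication. Their local frames share the same handedness, and the target distances between agents at most two links apart lie in a fixed positive range. For every such target shape, we construct a law with bounded gains whose local exponential rate does not depend on $n$. We then prove that no law with bounded gains can guarantee a rate above $O(\log(n/\eta)/n)$ under gain errors of size $\eta$. An accuracy of $e^{-\Theta(n)}$ is necessary and sufficient for a size-independent rate. For chains that advance steadily in one direction, a single law has the optimal rate, up to a constant, for every $\eta$ below an inverse power of $n$, and its linearized overshoot is polynomial.

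*Keywords:* Formation control, Non-rigid formations, Stability margin, Fundamental limitations.

## 1. Introduction

A planar formation that is held together by distances needs $2n-3$ links. With a common orientation, $n-1$ links are enough. Garcia de Marina et al. (2017a) showed that three agents can have the smaller number of links without the common orientation. They added rotated bias terms to a distance-based law and proved local exponential stability for small gains. They also observed, in the collinear case, that a large bias does not make the convergence arbitrarily fast.

Longer non-rigid formations have been studied since. Garcia de Marina et al. (2017b) stabilize a class of polygons on a chain. Jing et al. (2018) treat weakly rigid frameworks, provided that a suitable gain matrix is found. The earlier complex Laplacians of Lin et al. (2014) control a shape up to similarity. Zhao et al. (2026) and Bautista Villar et al. (2026) obtain convergence from almost every initial condition on any tree by letting neighbors exchange scalars. On a chain with fixed gains, the rate guaranteed in the latter work is of order $n^{-4}$. To our knowledge, none of these approaches gives a rate that is uniform in $n$ with bounded gains.

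With a compass such a rate is easy to obtain, since every agent can follow its predecessor. Hao and Barooah (2012) proved a size-independent stability margin for asymmetric vehicle formations, and Herman et al. (2015) studied its cost in disturbance amplification. Without a compass, the last agent of a chain can measure only a distance error. Information must then travel in both directions, which creates feedback loops as long as the chain.

This paper determines how much of the speed of position-based control survives. We assume bounded gains, a common handedness, and target distances in a fixed positive range for agents at most two links apart. We first show that every such shape can be stabilized at a rate independent of $n$. Three rotation gains per agent suffice. We then show that gain errors of size $\eta$ limit any law to a rate $O(\log(n/\eta)/n)$. Position-based control has no such limit. All the results are local, and the gains are computed offline from the target shape.

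In the construction, translations travel forward and one scalar travels backward. Every second agent uses one gain to hide its slow mode from the backward signal. This is related in spirit to the wave-absorbing controllers of Martinec et al. (2014), but the cancellation here is static and is repeated along the whole chain.

Section 2 introduces the model. Section 3 constructs the law, and Section 4 proves the limit under inexact gains. Section 5 shows that the limit is attained on chains that advance steadily in one direction. Section 6 concludes.

## 2. Non-rigid chain of $n$ agents

### 2.1 Control laws with rotation matrices

Consider $n\ge3$ agents with positions $p_i\in\mathbb R^2$ and a target configuration $p^*$. We assume throughout that

$$1\le\|p_i^*-p_k^*\|\le\rho\qquad\text{whenever }1\le|i-k|\le2. \tag{1}$$

The chain may be straight, spiral, or cross itself. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\rho$, and may change from line to line.

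Let $W(\theta)$ be the rotation by $\theta$, and write $v^\perp=W(\pi/2)v$. An infinitesimal *rigid motion* is a vector field $\xi(p)=\tau+\omega p^\perp$. The displacements $(\xi(p_i^*))_i$ form a three-dimensional subspace $\mathcal R\subset\mathbb R^{2n}$.

A *local law* gives $\dot p_i$, near the target, as a smooth function of the relative positions of the neighbors $i\pm1$. It vanishes at the target and commutes with rotations, so it can be evaluated in any right-handed frame. Its linearization in $x=p-p^*$ is $\dot x=Jx$, where $J$ is block tridiagonal and $J\mathcal R=0$. We call real matrices with these two properties *admissible*.

Put $z_k=p_k-p_{k+1}$, $\hat z_k=z_k/\|z_k\|$ and $e_k=\|z_k\|-\|z_k^*\|$. Let $\theta_i$ be the angle from $z^*_{i-1}$ to $z^*_i$. Consider

$$\dot p_i=K_i^-\hat z_{i-1}e_{i-1}-K_i^+\hat z_ie_i+K_i^0\big(W(\theta_i)\hat z_{i-1}-\hat z_i\big), \tag{2}$$

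where each gain is a scalar multiple of a rotation matrix, and terms involving a missing link are dropped. The law of Garcia de Marina et al. (2017a) has $n=3$, $K_i^\pm=I$, and $K_2^0$ proportional to $W(-\theta_2/2)$.

**Lemma 1.** *Every admissible matrix is the Jacobian of a law of the form (2).*

*Proof.* The linear functions of $x_{i-1},x_i,x_{i+1}$ that vanish on $\mathcal R$ are spanned by the differentials of $e_{i-1}$, $e_i$ and the turning angle at $i$. To first order, the three terms of (2) are these differentials multiplied by $K_i^-\hat z_{i-1}$, $-K_i^+\hat z_i$ and $-K_i^0\hat z_i^\perp$. These three vectors can be chosen freely. At an end agent there is only the distance error. ∎

### 2.2 Convergence rate and gain errors

The lengths and turning angles obey an autonomous system. Its linearization is similar to the map $\bar J$ induced by $J$ on $\mathbb R^{2n}/\mathcal R$. We norm this space by the Euclidean distance to $\mathcal R$, so that $\|\bar J\|\le\|J\|$. Define

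$$\lambda(J)=-\max\{\operatorname{Re}s:\ s\text{ is an eigenvalue of }\bar J\},$$

$$\lambda_\eta(J)=\min\{\lambda(J+\Delta):\ \Delta\text{ admissible},\ \|\Delta\|\le\eta\}.$$

If $\lambda(J)>0$, the shape is locally exponentially stable with any rate below $\lambda(J)$, and the agents come to rest. The number $\lambda_\eta(J)$ is the rate guaranteed under gain errors of size $\eta$. Since scaling all the gains only rescales time, we compare laws with $\|J\|\le1$.

**Lemma 2.** *Let $\|J\|\le1$ and $0\le\mu\le1$. Suppose that $\|(sI-\bar J)^{-1}\|\le M$ for $\operatorname{Re}s\ge-\mu$. Then $\lambda_\eta(J)\ge\mu$ for $\eta<1/M$, and $\|e^{\bar Jt}\|\le2Me^{-\mu t}$ for $t\ge0$.*

*Proof.* The first claim follows from the Neumann series. For the second, integrate $e^{st}(sI-\bar J)^{-1}$ around $\{|s|\le2,\ \operatorname{Re}s\le-\mu\}$. On the circular part the resolvent has norm at most $1\le M$. ∎

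The collinear case shows what is possible without rotation matrices.

**Proposition 3.** *Let $p_i^*=(i,0)$. If a local law also commutes with reflections and $\|J\|\le1$, then $\lambda(J)\le\pi^2/(2(n-1)^2)$.*

*Proof.* By symmetry, the vertical displacements $y_i$ decouple from the horizontal ones. Admissibility forces $\dot y_1=\dot y_n=0$ and $\dot y_i=k_i(y_{i-1}-2y_i+y_{i+1})$, with $|k_i|\le1/2$. On $y_1=y_n=0$ the matrix is $-KT$, where $K=\operatorname{diag}(k_i)$ and $T$ is the Dirichlet Laplacian. Now $KT$ is similar to $T^{1/2}KT^{1/2}\preceq T/2$, and the least eigenvalue of $T$ is at most $\pi^2/(n-1)^2$. ∎

## 3. Arbitrary shapes: converging at a size-independent rate

### 3.1 Lines, pilots and relays

As in classical statics, we regard a line as a linear function of rigid motions. If $N$ has unit direction $b$, we put $N(\xi)=b^T\xi(P)$, which is the same for all $P\in N$. For any point $Q$,

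$$N(\xi)=b^T\xi(Q)+\omega\,\mathrm d(Q,N), \tag{3}$$

where $\mathrm d$ is the signed distance. Hence $\xi(Q)$ and $N(\xi)$ are coordinates for $\xi$ whenever $Q\notin N$.

Call the odd-numbered agents and agent $n$ *pilots*, and denote their target positions in order by $A_1,\dots,A_m$. The agent between pilots $j$ and $j+1$ is *relay* $j$, with target position $Q_j$. It exists for every $j<m$, except for $j=m-1$ when $n$ is even.

We give each pilot a line, and a virtual position on that line. The virtual positions let us avoid degenerate geometry.

**Lemma 4.** *There are lines $N_j\ni A_j$ with unit directions $b_j$, and points $P_j\in N_j$ with $\|P_j-A_j\|\le1$, such that $P_j=A_j$ when there is no relay $j$. Writing $L=N_m$, the following hold for $j<m$.*

*(i) $P_j$ is at distance at least $c$ from $L$ and from $N_{j+1}$.*

*(ii) $Q_j$, if it exists, is at distance at least $c$ from $P_j$ and from $N_{j+1}$.*

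*(iii) Some rigid motion $\zeta_j$ satisfies $L(\zeta_j)=N_{j+1}(\zeta_j)=0$, $N_j(\zeta_j)=1$ and $\|\zeta_j(P_j)\|\le C$.*

*Proof.* Fix a small $\delta>0$ and choose $b_m,\dots,b_1$ in this order. Require that $N_j$ stay at distance at least $\delta$ from $A_{j-1}$ and $Q_{j-1}$, when these exist. If relay $j$ exists, set $P_j=A_j+b_j$, and require that $P_j$ stay at distance at least $\delta$ from $L$, $N_{j+1}$ and $Q_j$. If relay $m-1$ is absent, (i) for $j=m-1$ follows from the choice of $N_m$.

For $j<m$, take a nonzero rigid motion $\zeta$ annihilated by $L$ and $N_{j+1}$. By (3), we can normalize it so that $\|\zeta(A_j)\|=1$, and its angular velocity is then at most $1/\delta$ in modulus. Require also that $|b_j^T\zeta(A_j)|\ge\delta$. Then $\zeta_j=\zeta/N_j(\zeta)$ satisfies (iii).

There are at most six requirements on $b_j$. Each excludes only points of the unit circle that lie in a strip of width $2\delta$, a set of length $O(\sqrt\delta)$. A small fixed $\delta$ therefore leaves a choice at every step. ∎

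Set $u_j=\zeta_j(P_j)$ for $j<m$, $u_m=b_m$, and $t_j=b_j^\perp$. Then $b_j^Tu_j=1$. For $j<m$ define

$$\alpha_j=\frac{\mathrm d(P_j,L)}{\mathrm d(P_j,N_{j+1})},\qquad g_j=b_{j+1}^T-\frac{b_m^T}{\alpha_j}.$$

Eliminating $\omega$ in (3), and then taking $\xi=\zeta_j$, gives

$$\frac{L(\xi)}{\alpha_j}=N_{j+1}(\xi)-g_j\xi(P_j),\qquad g_ju_j=0. \tag{4}$$

Consecutive points $P_j$ are at most $\rho+2$ apart. By (i), the quantities $1/\alpha_j$, $g_j$, $\kappa_j:=\alpha_j/\alpha_{j-1}$ and $1/\kappa_j$ are all $O(1)$. Likewise, $L(\xi)/\alpha_{j-1}=O(\|\xi(P_j)\|+|\omega|)$.

### 3.2 The control law

We first change coordinates. Suppose that relay $j$ exists, and call its displacement $y_j$. Let $\Gamma_j$ be the line through $Q_j$ with direction $R_j(Q_j-P_j)$, where $R_j=W(\pm\pi/4)$. The two candidate lines are perpendicular, so we can choose the sign so that $\Gamma_j$ is at distance at least $1/\sqrt2$ from $A_j$. Its distance from $P_j$ is $\|Q_j-P_j\|/\sqrt2\ge c$.

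Let $\xi_j^{\rm r}$ be the rigid motion that matches the displacement of pilot $j$ at $A_j$ and the component of $y_j$ along $\Gamma_j$. Replace the displacement of the pilot by

$$v_j=\xi_j^{\rm r}(P_j).$$

If there is no relay $j$, let $v_j$ be the displacement itself. By (3), this change of coordinates and its inverse have norm $O(1)$. Since $P_j$ and $A_j$ lie on $N_j$, the scalar $f_j=b_j^Tv_j$ is also the component along $b_j$ of the true displacement of pilot $j$.

For $j<m$, define two more rigid motions by

$$\xi_j(P_j)=v_j,\qquad \xi_j^{\rm f}(Q_j)=y_j,\qquad N_{j+1}(\xi_j)=N_{j+1}(\xi_j^{\rm f})=f_{j+1}.$$

The relay will track $\xi_j$. The motions $\xi_j^{\rm r}$ and $\xi_j^{\rm f}$ are the estimates of $\xi_j$ formed by the pilots to its rear and front. If the relay is absent, put $\xi_j^{\rm r}=\xi_j^{\rm f}=\xi_j$. Finally, for $j\ge2$, define $\sigma_j$ by

$$v_j-\xi_{j-1}^{\rm f}(P_j)=\sigma_jt_j.$$

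Take a small $\epsilon>0$, numbers $a_j\in[\epsilon/2,2\epsilon]$, and real gains $\nu_j$ to be chosen. The linear dynamics are

$$\epsilon\dot y_j=R_j\big(\xi_j(Q_j)-y_j\big), \tag{5}$$

$$\dot v_j=\Big(\frac{L(\xi_j^{\rm r})-L(\xi_{j-1}^{\rm f})}{\alpha_{j-1}}-\nu_j\sigma_j\Big)u_j-a_j\sigma_jt_j,\qquad1<j<m, \tag{6}$$

$$\dot v_1=0,\qquad \dot v_m=-a_m\sigma_mt_m. \tag{7}$$

**Lemma 5.** *If $|\nu_j|\le1$, then (5)–(7) define, in the original coordinates, an admissible matrix of norm $O(1/\epsilon)$. The subspace $\mathcal S=\{v_1=0,\ f_m=0\}$ is invariant and complementary to $\mathcal R$.*

*Proof.* On a rigid motion $\xi$, all the motions $\xi_j,\xi_j^{\rm r},\xi_j^{\rm f}$ equal $\xi$, so all velocities vanish. The velocity (5) involves only $v_j,y_j,f_{j+1}$, and hence only the relay and its two neighbors. Similarly, $\dot v_j$ involves only pilot $j$ and its neighbors.

When relay $j$ exists, the true displacement of pilot $j$ is a linear function of $v_j$ and $(R_jd)^Ty_j$, where $d=Q_j-P_j$. We have

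$$\epsilon(R_jd)^T\dot y_j=d^T\big(\xi_j(Q_j)-y_j\big)=d^T(v_j-y_j).$$

This does not involve $f_{j+1}$, so the matrix is block tridiagonal. All its blocks are $O(1/\epsilon)$.

By (7), $v_1$ and $f_m$ are constant. On $\mathcal R$ they equal $\xi(P_1)$ and $L(\xi)$, which are coordinates for $\xi$. ∎

### 3.3 Stability analysis

Let $\mathcal H=\{\operatorname{Re}s\ge-1/2\}$, and replace the time derivative in (5)–(7) by $s\in\mathcal H$. On this half-plane, $|s+1|\ge\max\{1/2,|s|\}$. The estimates below are uniform in $j$, $s$ and $\epsilon$.

Equation (5) gives $y_j=(I+\epsilon sR_j^T)^{-1}\xi_j(Q_j)$. For $\epsilon\le1/4$ this inverse has norm at most $2$, because $|e^{\pm\mathrm i\pi/4}+\epsilon s|\ge1/2$. Both estimates of $\xi_j$ are exact when $y_j=\xi_j(Q_j)$. Therefore $\xi_j^{\rm r}-\xi_j$ and $\xi_j^{\rm f}-\xi_j$ are linear in $(v_j,f_{j+1})$, with real rational coefficients of size

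$$O(\min\{1,\epsilon|s|\}). \tag{8}$$

Here a rigid motion is measured by its value at $P_j$ and its angular velocity.

By *tail $j$* we mean the equations (5)–(7) of all the agents after pilot $j$, together with $f_m=0$.

**Lemma 6.** *For $\epsilon\le c$, there are gains $\nu_j=O(\epsilon)$ and real rational row vectors $h_j(s)$ such that*

$$h_j=O(1),\qquad h_ju_j=O(\epsilon)\qquad\text{on }\mathcal H,$$

*and tail $j$ implies $f_{j+1}=h_j(s)v_j$ for all $s\in\mathcal H\setminus\{-a_2,\dots,-a_m\}$. Among the numbers $a_k$, the quantities $\nu_j$ and $h_{j-1}$ depend only on $a_j,\dots,a_m$, and they do so continuously.*

*Proof.* Start with $h_{m-1}=0$. Let $2\le j<m$, and assume inductively that on $\mathcal H$

$$\|h_j\|\le1+4\max_k\|g_k\|,\qquad|\kappa_jh_ju_j|\le1/8. \tag{9}$$

The constants in the induction step will depend on $h_j$ only through (9), so they do not accumulate along the chain.

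By (4) and (8), tail $j$ gives $L(\xi_j^{\rm r})/\alpha_{j-1}=H(s)v_j$, where

$$H=\kappa_j(h_j-g_j)+O(\min\{1,\epsilon|s|\}). \tag{10}$$

Thus $H=O(1)$ on $\mathcal H$. Every rigid motion annihilated by $L$ solves tail $j$ at $s=0$, and its value at $P_j$ is arbitrary. Hence $H(0)=0$. We choose

$$\nu_j=H(-a_j)t_j. \tag{11}$$

Cauchy's estimate gives $\nu_j=O(\epsilon)$.

Write $v_j=f_ju_j+qt_j$. Then $\sigma_j=q+w$, where

$$w=t_j^T\big(f_ju_j-\xi^{\rm f}_{j-1}(P_j)\big)$$

is linear in $(v_{j-1},f_j)$ with $O(1)$ coefficients. In the basis $u_j,t_j$, equation (6) reads

$$sf_j=Hu_jf_j+Ht_jq-\nu_j\sigma_j-\frac{L(\xi_{j-1}^{\rm f})}{\alpha_{j-1}},\qquad(s+a_j)q=-a_jw. \tag{12}$$

The variable $q$ has a slow pole at $-a_j$. The choice (11) cancels this pole in the first equation:

$$Ht_jq-\nu_j\sigma_j=-\Big(a_j\frac{H(s)-H(-a_j)}{s+a_j}\,t_j+\nu_j\Big)w. \tag{13}$$

The divided difference is analytic and $O(1)$ on $\mathcal H$, since $-a_j$ stays away from the boundary. So the coefficient of $w$ in (13) is $O(\epsilon)$.

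By (4) and (10), $Hu_j=\kappa_jh_ju_j+O(\epsilon|s|)$. By (4) and (8), $L(\xi_{j-1}^{\rm f})/\alpha_{j-1}$ equals $f_j-g_{j-1}v_{j-1}$, up to coefficients $O(\epsilon|s|)$. Substituting into (12), we obtain

$$\chi_j(s)f_j=\big(g_{j-1}+O(\epsilon|s+1|)\big)v_{j-1},\qquad\chi_j=s+1-\kappa_jh_ju_j+O(\epsilon|s+1|). \tag{14}$$

For small $\epsilon$, (9) gives $|\chi_j|\ge|s+1|/2\ge1/4$. Dividing by $\chi_j$ defines

$$h_{j-1}=g_{j-1}/\chi_j+O(\epsilon).$$

Since $g_{j-1}u_{j-1}=0$, we get $h_{j-1}u_{j-1}=O(\epsilon)$. Both bounds in (9) are therefore reproduced for $\epsilon\le c$. The dependence on the $a_k$ follows from (11)–(14). ∎

We also record how displacements travel forward. Substituting $f_j=h_{j-1}v_{j-1}$ gives $\xi^{\rm f}_{j-1}(P_j)=U_j(s)v_{j-1}$, where $U_j=O(1)$ on $\mathcal H$ and $b_j^TU_j=h_{j-1}$. Put $\Pi_j=I-u_jb_j^T$. Then $wt_j=-\Pi_jU_jv_{j-1}$ and $\sigma_j=sw/(s+a_j)$, so

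$$v_j=\Phi_j(s)v_{j-1},\qquad\Phi_j=\Big(I-\frac{s}{s+a_j}\Pi_j\Big)U_j. \tag{15}$$

By (7), this also holds for $j=m$. The first main result now follows.

**Theorem 7.** *For every $n\ge3$ and every target satisfying (1), there is a law (2) with*

$$\|J\|\le1\qquad\text{and}\qquad\lambda(J)\ge c.$$

*Moreover, $\lambda_\eta(J)\ge c$ for $\eta\le e^{-Cn}$, and $\|e^{\bar Jt}\|\le e^{Cn-ct}$ for $t\ge0$.*

*Proof.* Fix $\epsilon$ as in Lemma 6, depending only on $\rho$. Consider a solution in $\mathcal S$ of the eigenvalue equation, with $s\in\mathcal H\setminus\{-a_2,\dots,-a_m\}$. Since $v_1=0$, (15) gives $v_j=0$ for all $j$, and (5) gives $y_j=0$. Thus every eigenvalue on $\mathcal S$ has real part at most $-\epsilon/2$. Divide the matrix by the norm bound in Lemma 5, and apply Lemma 1. The resulting rate $\lambda_0$ is at least $c$.

An invertible $k\times k$ matrix $B$ satisfies $\|B^{-1}\|\le\|B\|^{k-1}/|\det B|$. Apply this to $sI-\bar J$ for $|s|\le2$, and use the Neumann series for $|s|\ge2$. This bounds the resolvent by $e^{Cn}$ on $\operatorname{Re}s\ge-\lambda_0/2$. Lemma 2 gives the remaining claims. ∎

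**Remark 1.** Every linearized error is therefore halved in time $O(n)$, and this order is optimal. Let $\tau$ be a unit vector parallel to the segment joining the target centroids of the first and last $\lfloor n/3\rfloor$ agents. Displace the two halves of the chain by $-\tau$ and $+\tau$. For any admissible $J$ with $\|J\|\le1$ and large $n$, the Taylor polynomial of $e^{Jt}$ of degree $\lfloor n/7\rfloor$ leaves the outer thirds unchanged. Its remainder is exponentially small in $n$ for $t\le cn$. A rigid motion has the same mean $\tau$-component on both outer thirds. So the error remains at least $\sqrt{2/3}-o(1)$ times its initial value.

## 4. Inexact gains: a limit for every law

The cancellation (11) is exact, and one may ask whether a more tolerant design exists. We show that small gain errors at agents $2$ and $n-1$ always close a loop through the whole chain. The proof uses the conformal-mapping treatment of gain margins of Tannenbaum (1980).

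**Theorem 8.** *For every target satisfying (1), every admissible $J$ with $\|J\|\le1$, and every $0<\eta\le1$,*

$$\lambda_\eta(J)\le C\,\frac{\log(n/\eta)}{n}.$$

*Proof.* Write $\lambda=\lambda_\eta(J)\le1$. We may assume that $n\ge6$ and $\lambda\ge1/n$. Put $G(s)=(sI-J)^{-1}$.

A *port* at agent $i$ is a pair $(b,r)$ of real vectors of norm at most one. The column $b$ is supported on agent $i$. The row $r$ is supported on agents $i-1,i,i+1$ and vanishes on $\mathcal R$. The matrix $br$ is then admissible.

*Step 1: tolerance bounds the loop gains.* Let $J'$ be admissible with $\|J'-J\|\le\eta/2$, and let $(b,r)$ be a port. The function $\gamma(s)=r(sI-J')^{-1}b$ can be computed modulo $\mathcal R$, so it is analytic for $\operatorname{Re}s>-\lambda$. There it omits the ray $(-\infty,-2/\eta]$. Otherwise $s$ would be an eigenvalue, modulo $\mathcal R$, of the permitted perturbation $J'+br/\gamma(s)$.

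Hence $F=\sqrt{\gamma+2/\eta}$ is analytic with positive real part. The Schwarz–Pick lemma gives $|F'(s)|\le|F(s)|/(\operatorname{Re}s+\lambda)$. On $\operatorname{Re}s=3$ we have $|\gamma|\le1$. Integrating horizontally yields

$$|\gamma(s)|\le Cn^2/\eta\qquad\text{for }-\lambda/2\le\operatorname{Re}s\le0. \tag{16}$$

Take ports $(b_1,r_1)$ at agent $2$ and $(b_2,r_2)$ at agent $n-1$. For $J'=J+\frac\eta2b_1r_1$, the Sherman–Morrison formula gives

$$(r_1Gb_2)(r_2Gb_1)=\Big(\frac2\eta-r_1Gb_1\Big)\Big(r_2(sI-J')^{-1}b_2-r_2Gb_2\Big).$$

Thus, in the strip of (16),

$$|(r_1Gb_2)(r_2Gb_1)|\le Cn^4/\eta^2. \tag{17}$$

*Step 2: each end affects the other.* The last block row of $J$ has rank at most one, because agent $n$ measures only one invariant quantity. So there is a unit vector $\ell_n$, supported on agent $n$, with $\ell_n^TJ=0$. Define $\ell_1$ in the same way.

Since $\bar J$ is invertible, $Z=\lim_{s\to0}sG(s)$ exists and projects onto $\mathcal R$. We have $\ell_n^TZ\ell_n=1$, so the rigid motion $Z\ell_n$ displaces agent $n$ by at least one. By (1), it displaces agent $1$ or agent $2$ by at least $c/n$. Choose a unit vector $o_1$ supported on these two agents with $o_1^TZ\ell_n\ge c/n$. Choose $o_2$ symmetrically on agents $n-1$ and $n$.

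The rows $r_k=o_k^TJ$ are valid port rows. Define

$$\phi_1=r_1G\ell_n=s\,o_1^TG\ell_n,\qquad\phi_2=r_2G\ell_1=s\,o_2^TG\ell_1,\qquad\phi=\phi_1\phi_2.$$

The function $\phi$ is proper rational, and is analytic for $\operatorname{Re}s>-\lambda$. Since $J$ is block tridiagonal, $\phi_1=\sum_{k\ge n-2}s^{-k}o_1^TJ^k\ell_n$ for $|s|>1$, and similarly for $\phi_2$. Therefore

$$|\phi(0)|\ge c/n^2,\qquad|\phi(s)|\le4^{3-n}\quad\text{on }\operatorname{Re}s=2. \tag{18}$$

*Step 3: comparison.* The diagonal blocks $J_{11}$ and $J_{nn}$ have rank at most one, so their eigenvalues are zero and their traces. Choose $\mu\in[\lambda/4,\lambda/2]$ such that the line $\operatorname{Re}s=-\mu$ stays at distance at least $\lambda/16$ from all of them.

On this line the vector $w=(sI-J_{nn})^{-1}\ell_n$, supported on agent $n$, has norm $O(n^2)$. We have $G\ell_n=w+Gb$, where $b=J_{n-1,n}w$ is supported on agent $n-1$. As $r_1w=0$, it follows that $\phi_1=r_1Gb$. The same argument applies to $\phi_2$. Expanding the two input vectors in real bases and using (17), we get

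$$|\phi(s)|\le Cn^8/\eta^2\qquad\text{on }\operatorname{Re}s=-\mu.$$

Hadamard's three-lines theorem and (18) now give

$$c/n^2\le\big(Cn^8/\eta^2\big)^{2/(2+\mu)}\,4^{(3-n)\mu/(2+\mu)}.$$

Taking logarithms yields $\mu n\le C\log(n/\eta)$. Since $\lambda\le4\mu$, the theorem follows. ∎

**Remark 2.** By Theorems 7 and 8, the largest gain error compatible with a small fixed rate is $e^{-\Theta(n)}$, for every shape satisfying (1). These errors leave the target an equilibrium, so the effect differs from that of the range biases in Mou et al. (2016).

**Remark 3.** A compass removes this limit. Take $\dot x_1=0$ and $\dot x_i=x_{i-1}-x_i$. In the variables $2^{-i}(x_i-x_{i-1})$, the matrix is $-I$ plus one half of a shift. A translation-invariant nearest-neighbor error of size $\eta$ changes it by $O(\eta)$. The rate is therefore at least $1/2-O(\eta)$ for all $n$.

## 5. Monotone shapes: attaining the limit

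Call a target *monotone* if, after a rotation, the horizontal component of every $p^*_{i+1}-p_i^*$ is at least $1/\rho$. The collinear chain of Proposition 3 is an example. For these targets, we use the freedom left in the $a_j$ to control the amplification along the chain. We need one estimate first.

**Lemma 9.** *There are absolute constants $\vartheta,\mu_0\in(0,1/4)$ with the following property. Let $E(s)$ be a real rational square matrix with $E(0)=0$, $E'(0)$ symmetric, and $\|E\|\le\vartheta$ on $|s|\le1/4$. Then*

$$\|(1+s)^{-1}I+E(s)\|\le1+C|\operatorname{Re}s|$$

*at every $s$ with $-\mu_0\le\operatorname{Re}s\le0$ and $\|E(s)\|\le\vartheta$.*

*Proof.* If $|s|\ge1/8$, then $|1+s|^2\ge1+1/64-2\mu_0$, so the norm is at most one for small $\vartheta$ and $\mu_0$.

If $|s|\le1/8$, Cauchy's estimates give $E'(0)=O(\vartheta)$ and $(1+s)E(s)=sE'(0)+O(\vartheta|s|^2)$. At $s=\mathrm i\omega$, symmetry gives $\|I+\mathrm i\omega E'(0)\|^2=1+\omega^2\|E'(0)\|^2$. Hence

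$$\|I+(1+\mathrm i\omega)E(\mathrm i\omega)\|\le1+O(\vartheta)\omega^2\le|1+\mathrm i\omega|.$$

This proves the claim on the imaginary axis. The matrix in the statement has a bounded derivative on $|s|\le1/8$, which gives the rest. ∎

**Theorem 10.** *For every monotone target satisfying (1), there is a law (2) with $\|J\|\le1$ such that*

$$\|e^{\bar Jt}\|\le n^C\min\{1,e^{Cn-ct}\}\qquad(t\ge0),$$

$$\lambda_\eta(J)\ge c\min\Big\{1,\frac{\log(1/\eta)}n\Big\}\qquad(0<\eta\le n^{-C}).$$

*By Theorem 8, the second bound is optimal up to a constant throughout this range.*

*Proof.* *Step 1: the geometry.* Take $P_j=A_j$. Let $b_j$ alternate between the two unit vectors at angles $\pm\varphi$ from the vertical, where $\varphi=1/(4\rho^2)$. Every link advances by at least $1/(2\rho)$ across lines of either direction. This gives properties (i) and (ii) of Lemma 4, and also $D_j:=|\mathrm d(A_j,L)|\ge c(m-j)$.

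If $N_{j+1}$ is parallel to $L$, a translation satisfies (iii). Otherwise $N_j$ is parallel to $L$, and we take for $\zeta_j$ the rotation about $L\cap N_{j+1}$ with angular velocity $\pm1/D_j$. Its center is within $O(D_j)$ of $A_j$, so (iii) holds again. The construction of Section 3 therefore applies.

By (3), a rigid motion annihilated by $L$ has angular velocity at most $\|\xi(A_j)\|/D_j$ in modulus. The matrix $U_j(0)$ maps the value of such a motion at $A_{j-1}$ to its value at $A_j$. Also, $b_{j+1}^T\zeta_j(A_{j+1})=0$. Hence, for $1<j<m$,

$$U_j(0)=I+O\Big(\frac1{m-j}\Big),\qquad\Pi_j=\Pi_j^0+O\Big(\frac1{m-j}\Big), \tag{19}$$

where $\Pi_j^0$ projects onto $t_j$ along $t_{j+1}$. The $\Pi_j^0$ alternate between two fixed complementary projectors. They are not symmetric, because $t_j$ and $t_{j+1}$ are not perpendicular.

*Step 2: the forward signal.* Group the indices into pairs $(j,j+1)$, for $j=m-2,m-4,\dots$ with $j\ge2$. Define

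$$\Phi_j^0=\Big(I-\frac s{s+a_j}\Pi_j^0\Big)\big(I+U_j(s)-U_j(0)\big),\qquad\Psi_j=\Phi_{j+1}^0\Phi_j^0.$$

In each pair take $a_{j+1}=\epsilon$ and $1/a_j=1/\epsilon+\tau_j$. Give the unpaired $a_k$ the value $\epsilon$. Then $\Psi_j(0)=I$ and

$$\Psi_j'(0)=-I/\epsilon-\tau_j\Pi_j^0+U_j'(0)+U_{j+1}'(0).$$

The last two terms are continuous in $\tau_j$, and are $O(1)$ uniformly for $a_j\in[\epsilon/2,2\epsilon]$. Symmetry of a $2\times2$ matrix is one scalar condition. For small $\epsilon$, the intermediate value theorem thus gives a $\tau_j=O(1)$ for which $\Psi_j'(0)$ is symmetric. We treat the pairs in decreasing order of $j$. By Lemma 6, later choices do not disturb earlier ones.

For $|s|\le\sqrt\epsilon$ and $\operatorname{Re}s\ge-\epsilon/4$, complementarity of the projectors gives

$$\Psi_j(s)=\frac\epsilon{s+\epsilon}I+O(\sqrt\epsilon).$$

So Lemma 9 applies in the variable $s/\epsilon$. For $s\in\mathcal H$ with $|s|\ge\sqrt\epsilon$, (15) gives $\Phi_j=u_jh_{j-1}+O(\sqrt\epsilon)$. Since $h_ju_j=O(\epsilon)$, we then have $\Phi_{j+1}\Phi_j=O(\sqrt\epsilon)$. Combining both cases with (19), we obtain

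$$\|\Phi_{j+1}\Phi_j\|\le1+\frac{C\mu}\epsilon+\frac C{m-j}\qquad\text{on }\operatorname{Re}s=-\mu,\quad0\le\mu\le\mu_0\epsilon. \tag{20}$$

*Step 3: the backward signal.* After eliminating the relay, the coefficient of $f_{j+1}$ in $L(\xi_j^{\rm r})/\alpha_{j-1}$ is $\kappa_j(1+O(\epsilon|s|))$. Denote its quotient by $\chi_j$ as $\kappa_jk_j(s)$.

By (14) and Lemma 6, $\chi_j=(s+1)(1+O(\epsilon))$. Moreover $\chi_j(0)=1$, since $H$, the errors (8) and the coefficient in (13) all vanish at zero. Thus $k_j(0)=1$ and $k_j=(1+s)^{-1}+O(\epsilon)$ on $\mathcal H$. The scalar case of Lemma 9 gives

$$|k_j|\le1+C\mu\qquad\text{on }\operatorname{Re}s=-\mu. \tag{21}$$

*Step 4: the resolvent.* Now fix $\epsilon$, depending only on $\rho$, and absorb it into the constants. Add a forcing term in $\mathcal S$ of norm at most one to the equations at $s$, where $\operatorname{Re}s=-\mu$, and consider the solution in $\mathcal S$. Put $\beta_j=f_{j+1}-h_jv_j$, so that $\beta_{m-1}=0$. Since $|s+a_j|\ge\epsilon/4$, the eliminations (12)–(15) give

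$$\beta_{j-1}=\kappa_jk_j\beta_j+O(1),\qquad v_j=\Phi_jv_{j-1}+O(1+|\beta_{j-1}|).$$

Products of consecutive $\kappa_j$ telescope and are $O(n)$. By (21), $|\beta_j|\le n^Ce^{C\mu n}$. By (20) and $\sum_{j<m}1/(m-j)=O(\log n)$, every product of consecutive $\Phi_j$ obeys a bound of the same form. So do $v_j$ and $y_j$.

By (3), the projector onto $\mathcal S$ along $\mathcal R$ has norm $O(n^{3/2})$. Rescale time so that $\|J\|\le1$. Since the rate is at least $c$, as in Theorem 7, the maximum principle gives

$$\|(sI-\bar J)^{-1}\|\le n^{C_0}e^{C_0\mu n}\qquad\text{for }\operatorname{Re}s\ge-\mu,\quad0\le\mu\le c,$$

with $C_0$ depending only on $\rho$. Lemma 2 with $\mu=0$ and $\mu=c$ gives the first claim. For the second, take $\eta\le n^{-3C_0}$ and $\mu=\min\{c,\log(1/\eta)/(3C_0n)\}$. ∎

## 6. Conclusions

Under the spacing condition (1), rotation gains let a flexible chain of any length and shape converge locally at a size-independent rate. The missing compass is paid for in accuracy, since such a rate tolerates only exponentially small gain errors. For monotone chains and $\eta\le n^{-C}$, the best guaranteed rate has order $\min\{1,\log(1/\eta)/n\}$, and it is attained with polynomial linearized overshoot. For other shapes our overshoot bound is exponential, and we do not know whether Theorem 10 extends to them. We have not estimated the region of attraction.
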